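# REMOVING THE ADDITIVE DIMENSION TERM FOR LOGISTIC BANDITS VIA SYMMETRIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider logistic bandits in which $K$ arms with $d$-dimensional features are offered in each of $T$ rounds. A recent result attains regret $\widetilde{\mathcal O}\big(\sqrt{(1+B)\kappa dT}+(\kappa^{9/2}+B^2\kappa^{15/2})d^{4/3}\big)$ with no covariance assumption, using a secant line through two bias-adjusted estimates. We give a short proof that this rate is attainable, with a simpler algorithm. Multiplying each signed reward by an independent exponential variable produces a linear regression problem whose noise has exactly symmetric tails. An estimate that uses only these tails needs no bias correction, and its analysis needs no Taylor expansion. The resulting algorithm, SupSymLog, has regret $\widetilde{\mathcal O}(\sqrt{\kappa dT})$ under the same assumptions, so the additive term disappears. The same proof replaces $d$ by a log-determinant of the features.

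## 1 INTRODUCTION

In a logistic bandit, a learner repeatedly picks an arm and receives a binary reward whose log-odds are linear in the arm's features (Filippi et al., 2010). For finitely many arms and linear rewards, regret $\widetilde{\mathcal O}(\sqrt{dT})$ is classical (Auer, 2002; Chu et al., 2011). The logistic counterparts of this bound carry an additive term that is superlinear in $d$. That term pays for the observations needed to make a local expansion of the logistic function accurate.

Bae & Lee (2026) obtained an additive $d^{5/2}$ term with no condition on the feature covariance. The main theorem of Anonymous (2026, Theorem 2) improves the guarantee to

$$R_T=\widetilde{\mathcal O}\Big(\sqrt{(1+B)\kappa dT}+(\kappa^{9/2}+B^2\kappa^{15/2})\,d^{4/3}\Big),\tag{1}$$

where $B$ bounds the parameter norm and $\kappa$ is the usual curvature constant. Their algorithm, SupSecantLog, routes observations into three sets per level by two matrix tests. The proof expands a bias-adjusted score equation to second order, controls the remainder by a continuation argument, and bounds products of errors by hypercontractivity.

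This paper reaches (1), and a stronger bound, without these steps.

- We transform the rewards so that the noise around the true logit is symmetric outside $[-B,B]$. Symmetry and one deterministic stability lemma give a dimension-free confidence bound for every fixed design (Lemma 2). The only results used without proof are two standard concentration inequalities, stated in Section D.
- We place this estimate in Auer's level construction. The resulting algorithm, SupSymLog (Algorithm 1), has one sample set and one convex objective per level. Its regret is $\widetilde{\mathcal O}(\sqrt{\kappa dT})$ (Theorem 1).
- The bound adapts to the log-determinant of the features without restarts. It therefore also implies the rates in Theorems 1 and 3 of Anonymous (2026).

The simplification comes from changing the estimator. We prove the guarantee (1) with the same assumptions, inputs and failure probability, but we make no claim about SupSecantLog itself.

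## 2 RELATED WORK

**Logistic bandits.** Li et al. (2017) and Jun et al. (2021) obtained a leading $\sqrt{dT}$ term under a minimum eigenvalue condition. Mason et al. (2022) argued that the bias of maximum likelihood may force an additive $d^2$ term, and conjectured that bias correction gives $d^{4/3}$. The closest works are Bae & Lee (2026) and Anonymous (2026), whose setting we adopt. For kernel models with preference feedback, Kayal et al. (2025) report sharper confidence intervals under non-adaptive designs. None of these results is used below. The level construction and its regret analysis are due to Auer (2002) and Chu et al. (2011), and we reprove what we need.

**Symmetry and M-estimation.** Discarding part of the data to restore symmetric errors is the idea of Powell (1986) for censored regression. Lei et al. (2016) analyze coordinates of fixed-design M-estimates through Poincaré-type inequalities, and note that symmetric noise makes them unbiased. Our loss is the squared insensitive loss of support vector regression (Vapnik, 1998). The identity behind (3) below also explains why the exponential loss of boosting recovers log-odds (Friedman et al., 2000). The new step, to our knowledge, is to use that identity to create symmetric noise from logistic rewards.

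## 3 PROBLEM SETTING

In round $t\in[T]$, features $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ are revealed. The learner plays an arm $a_t$, with feature $x_t=x_{t,a_t}$, and observes $r_t\in\{0,1\}$. With $\mu(z)=(1+e^{-z})^{-1}$ and an unknown $\theta_\star$, the regret is

$$R_T=\sum_{t=1}^T\Big[\max_{a\in[K]}\mu(\langle x_{t,a},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\Big].$$

The two assumptions are those of Anonymous (2026).

**Assumption 1.** All features have Euclidean norm at most one, and the learner knows a number $B>0$ with $\|\theta_\star\|_2\le B$.

**Assumption 2.** The rewards are $r_t=\mathbb 1\{U_t\le\mu(\langle x_t,\theta_\star\rangle)\}$, where the $U_t$ are i.i.d. uniform on $[0,1]$ and independent of the whole array of features.

**Notation.** Let $\kappa=2+e^B+e^{-B}$, $T\ge2$ and $\delta\in(0,1)$. We write $\|x\|_V^2=x^\top Vx$, and $[z]_b$ for the point of $[-b,b]$ nearest to $z$. For an index set $E$, let $V_E=\lambda I+\sum_{i\in E}x_ix_i^\top$. In our bounds, $\widetilde{\mathcal O}$ hides only absolute constants and powers of $\log(TK/\delta)$.

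## 4 SUPSYMLOG: ESTIMATION FROM SYMMETRIC TAILS

We first describe the confidence bound we need, then construct an estimate that satisfies it.

### 4.1 Preliminaries

**The target bound.** Auer's construction reduces the bandit problem to estimation from independent rewards at fixed features $(x_i)_{i\in E}$. It yields regret $\widetilde{\mathcal O}(\alpha\sqrt{dT})$ provided that, for each fixed $x$, with high probability

$$|\langle x,\hat\theta-\theta_\star\rangle|\le\alpha\|x\|_{V_E^{-1}}.\tag{2}$$

**The obstacle.** An estimate that is Lipschitz in suitably concentrated noise fluctuates around its median by an amount independent of $d$. The difficulty is to locate that median. Earlier proofs locate the center of the error by expansion. We instead make the error, apart from regularization, an odd function of symmetric noise. Its median is then zero.

### 4.2 Making the Noise Symmetric

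Draw independent exponential variables $Z_i$ with mean $2$, and define

$$y_i=(2r_i-1)Z_i,\qquad u_i=\langle x_i,\theta_\star\rangle,\qquad \eta_i=y_i-u_i.$$

For $z\ge B\ge|u_i|$, we have $\mathbb P(\eta_i>z)=\mu(u_i)e^{-(z+u_i)/2}$ and $\mathbb P(\eta_i<-z)=\mu(-u_i)e^{-(z-u_i)/2}$. Since $\mu(u)=e^{u/2}/(2\cosh(u/2))$, these probabilities are equal:

$$\mathbb P(\eta_i>z)=\mathbb P(\eta_i<-z)=\frac{e^{-z/2}}{2\cosh(u_i/2)}\qquad(z\ge B).\tag{3}$$

Thus $y_i=\langle x_i,\theta_\star\rangle+\eta_i$ is a linear model whose noise is asymmetric only inside $[-B,B]$. We fit it with a loss that ignores small residuals:

$$\hat\theta=\arg\min_{\theta\in\mathbb R^d}\Big\{\lambda\|\theta\|_2^2+\sum_{i\in E}\psi\big(y_i-\langle x_i,\theta\rangle\big)^2\Big\},\qquad \psi(z)=z-[z]_{B+1}.\tag{4}$$

If a prediction $\langle x_i,\theta\rangle$ is within one of $u_i$, then noise in $[-B,B]$ leaves a residual on which $\psi$ vanishes. Only the symmetric tails affect the fit.

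### 4.3 Algorithm and Confidence Bound

Let $S=\lceil\log_2T\rceil$ and $\epsilon_s=2^{-s}$. The remaining parameters are

$$L=\lceil\log(10ST^2K/\delta)\rceil,\qquad \lambda=(30L)^2,\qquad \rho=(1+B)\sqrt\lambda,\qquad \alpha=\sqrt{40\kappa\rho^3}.\tag{5}$$

---

**Algorithm 1** SupSymLog

**input:** $T,K,B,\delta$. Ties are broken in a fixed order.

**initialize:** $E^{(s)}\leftarrow\varnothing$ for $s=0,\dots,S$.

In each round $t$, set $\mathcal A\leftarrow[K]$ and do the following for $s=0,1,\dots,S$.

1. Let $E=E^{(s)}$, and compute the widths $\sigma(a)=\alpha\|x_{t,a}\|_{V_E^{-1}}$ for $a\in\mathcal A$.
2. If $s=S$ or $\max_{a\in\mathcal A}\sigma(a)>\epsilon_s$, play the widest arm in $\mathcal A$. Store $y_t=(2r_t-1)Z_t$, add $t$ to $E^{(s)}$, and end the round.
3. Otherwise, compute $\hat\theta$ by (4) and set $m(a)=\langle x_{t,a},\hat\theta\rangle$. Keep in $\mathcal A$ only the arms with $m(a)\ge\max_{b\in\mathcal A}m(b)-2\epsilon_s$.

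---

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta/2$, inequality (2) holds for $x=x_{t,a}$ for all $t\le T$, $a\in[K]$ and $s<S$, where $E$ is the set $E^{(s)}$ at the start of round $t$.*

### 4.4 Regret Upper Bound

Define

$$M=\log\det\Big(I+\sum_{t=1}^Tx_tx_t^\top\Big),\qquad d_{\rm eff}=\max\Big\{1,\ \log\det\Big(I+\sum_{t=1}^T\sum_{a=1}^Kx_{t,a}x_{t,a}^\top\Big)\Big\}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, SupSymLog has $R_T\le2\alpha\sqrt{2SMT}+2$. On this event, uniformly in $B$,*

$$R_T=\widetilde{\mathcal O}\Big(\sqrt{\kappa\min\{d,d_{\rm eff}\}\,T}\Big).$$

*In particular, (1) holds.*

*Proof sketch.* On the event of Lemma 1, a round that ends at level $s$ costs at most $2\epsilon_s$. At most $2\alpha^2M/\epsilon_s^2$ rounds end at a level $s<S$, and Cauchy–Schwarz gives the first bound. Powers of $1+B$ are logarithmic factors unless $\kappa>T$, in which case the second bound is trivial. Section A has the details. □

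**Remark 1.** The explicit leading term contains $((1+B)L)^{3/2}$ where that of Anonymous (2026) contains $((1+B)L)^{1/2}$. This difference does not affect the stated rates.

**Remark 2.** Randomization is not essential. Section B gives a deterministic variant that also satisfies Theorem 1.

## A PROOF OF THEOREM 1

Work on the event of Lemma 1.

**Regret in one round.** When step 3 runs at level $s$, every active arm has $|m(a)-\langle x_{t,a},\theta_\star\rangle|\le\epsilon_s$. Hence an optimal arm is kept, and every kept arm has logit within $4\epsilon_s=8\epsilon_{s+1}$ of the best. Because $0\le\mu'\le1/4$, a round that ends at level $s\ge1$ has regret at most $2\epsilon_s$. This bound is trivial for $s=0$.

**Number of rounds at a level.** We use the elliptical potential argument (see Abbasi-Yadkori et al., 2011). Fix $s<S$. For $t\in E^{(s)}$, let $q_t=\|x_t\|_{V_E^{-1}}^2$, evaluated just before $t$ is added. Then $\epsilon_s^2/\alpha^2<q_t\le1/\lambda\le1$, and adding $t$ multiplies $\det V_E$ by $1+q_t$. For the final sets, this gives

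$$\frac{\epsilon_s^2}{\alpha^2}|E^{(s)}|\le\sum_{t\in E^{(s)}}q_t\le2\sum_{t\in E^{(s)}}\log(1+q_t)=2\log\det\big(V_{E^{(s)}}/\lambda\big)\le2M.$$

**Summing over levels.** The sets $E^{(s)}$ partition $[T]$, and $\epsilon_S\le1/T$. By Cauchy–Schwarz,

$$R_T\le2\sum_{s<S}\epsilon_s|E^{(s)}|+2\le2\Big(T\sum_{s<S}\epsilon_s^2|E^{(s)}|\Big)^{1/2}+2\le2\alpha\sqrt{2SMT}+2.$$

Monotonicity of the determinant gives $M\le d_{\rm eff}$. The AM–GM inequality for the eigenvalues gives $M\le d\log(1+T/d)$. If $B\le\log T$, then $\alpha=\widetilde{\mathcal O}(\sqrt\kappa)$ by (5), and the second bound follows. If $B>\log T$, then $\kappa>T$, so $R_T\le T\le\sqrt{\kappa T}$. □

## B PROOF OF LEMMA 1

We derive Lemma 1 from the following statement, which is proved in Section C.

**Lemma 2 (Fixed design).** *Let $L\ge1$ be an integer, and define $\lambda,\rho,\alpha$ from it by (5). Fix $x\in\mathbb R^d$, vectors $x_1,\dots,x_n$ of norm at most one, and $\theta_\star$ of norm at most $B$. Let $r_i\sim\mathrm{Bern}(\mu(\langle x_i,\theta_\star\rangle))$ be independent. Then the estimate (4) with $E=[n]$ satisfies (2) with probability at least $1-5(n+1)e^{-L}$.*

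*Proof of Lemma 1.* Condition on all offered features. Give each round $t$ and level $s$ its own independent copy $(U_{t,s},Z_{t,s})$ of $(U_t,Z_t)$, and let a round use the copy belonging to the level where it ends. That level and the played arm are determined by earlier rounds. By Assumption 2, the law of the run is therefore unchanged.

Fix $s<S$, and condition also on all copies at levels below $s$. We claim that, at the start of every round, this fixes the stored indices and features at levels $0,\dots,s$, as well as the stored rewards and responses below $s$.

Suppose the claim holds at the start of round $t$. Then all decisions of that round below level $s$ are fixed, and so is the new observation if the round ends there. If the round reaches level $s$, its active set is fixed. Whether it ends at $s$, and which arm it then plays, depend only on the widths, which involve no responses. The claim follows by induction.

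The copies at level $s$ are independent of everything conditioned on. Lemma 2 thus applies to $E^{(s)}$ at the start of round $t$, with $n\le T-1$ and $x=x_{t,a}$. A union bound over $s,t,a$ gives failure probability at most $5ST^2Ke^{-L}\le\delta/2$. □

**The deterministic variant.** Store only the rewards. Let $m(a)$ be the smallest median of $\langle x_{t,a},\hat\theta\rangle$ over the variables $Z_i$, with the rewards held fixed. If this median violates the bound in (2), then the randomized estimate violates it with conditional probability at least $1/2$. The failure probability in Lemma 2 therefore at most doubles. The proofs above then give Theorem 1 with failure probability at most $\delta$.

## C PROOF OF LEMMA 2

For $z\in\mathbb R^n$ and $c\in\mathbb R^d$, let $W(z,c)$ minimize $\lambda\|w-c\|_2^2+\sum_i\psi(z_i-\langle x_i,w\rangle)^2$ over $w$. This objective is strongly convex, and $(\psi^2)'=2\psi$. Hence $W(z,c)$ is the unique solution of

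$$\lambda(w-c)=\sum_{i=1}^n\psi\big(z_i-\langle x_i,w\rangle\big)x_i.\tag{6}$$

Since $\psi$ is odd, $W(-z,0)=-W(z,0)$. Substituting $\theta=\theta_\star+w$ in (4) gives $\hat\theta-\theta_\star=W(\eta,-\theta_\star)$.

The next lemma is deterministic. We apply it in Section C.1 and prove it in Section C.2.

**Lemma 3 (Stability).** *Let $\lambda\ge1$, $w=W(z,c)$ and $w'=W(z',c')$. Suppose that $\|z-z'\|_2^2+\lambda\|c-c'\|_2^2\le R^2$ for some $R\ge0$.*

*(a) We have $\|w-w'\|_2\le R/\sqrt\lambda$.*

*(b) If $R\ge1$ and $|z_i-\langle x_i,w\rangle|\ge B+2$ for all $i$ in a set $J$, then $\|w-w'\|_{V_J}\le\sqrt{2R^3}$.*

### C.1 Proof of the Fixed-Design Bound

*Proof of Lemma 2.* If $n=0$, then $\hat\theta=0$ and (2) follows from $B\sqrt\lambda\le\alpha$. Let $n\ge1$, and write

$$\langle x,\hat\theta-\theta_\star\rangle=\underbrace{\langle x,W(\eta,0)\rangle}_{I_1\text{ (noise)}}+\underbrace{\langle x,W(\eta,-\theta_\star)-W(\eta,0)\rangle}_{I_2\text{ (regularization)}}.$$

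We bound both terms using the design of $J=\{i:|\eta_i|>B+3\}$, and then compare $V_J$ with $V_E$.

**A symmetric copy of the noise.** Let $G\in\mathbb R^n$ have independent coordinates with density $e^{-|g|/2}/4$. Put $b_i=2\log\cosh(u_i/2)\ge0$, and define

$$\phi(g)=\big(g_i-[g_i]_{b_i}\big)_{i\le n},\qquad \zeta=\phi(G).$$

The map $\phi$ is odd and 1-Lipschitz. For $z\ge0$,

$$\mathbb P(\zeta_i>z)=\mathbb P(\zeta_i<-z)=\tfrac12e^{-(z+b_i)/2}=\frac{e^{-z/2}}{2\cosh(u_i/2)}.$$

By (3), the laws of $\zeta_i$ and $\eta_i$ agree outside $[-B,B]$. We may therefore generate $\eta$ as follows, independently over $i$. If $|\zeta_i|>B$, set $\eta_i=\zeta_i$. Otherwise, draw $\eta_i$ from its conditional law on $[-B,B]$. Then

$$\eta_i=\zeta_i\quad\text{or}\quad\max\{|\eta_i|,|\zeta_i|\}\le B\qquad\text{for every }i.\tag{7}$$

**Concentration around zero.** Let $w=W(\zeta,0)$. For each $v\in\{\pm x,\pm x_1,\dots,\pm x_n\}$, consider

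$$A_v=\{g\in\mathbb R^n:\langle v,W(\phi(g),0)\rangle\le0\}.$$

This set is closed by Lemma 3(a). Oddness gives $A_v\cup(-A_v)=\mathbb R^n$, so $\mathbb P(G\in A_v)\ge1/2$. By Lemma 4, with probability at least $1-4(n+1)e^{-L}$, every $A_v$ contains a point $g_v$ with $\|G-g_v\|_2\le30L=\sqrt\lambda$. Work on this event, and put $w_v=W(\phi(g_v),0)$. Then

$$\|\zeta-\phi(g_v)\|_2\le\sqrt\lambda,\qquad \langle v,w\rangle\le\langle v,w-w_v\rangle.\tag{8}$$

Lemma 3(a) gives $\|w-w_v\|_2\le1$. Taking $v=\pm x_i$ in (8) shows that

$$|\langle x_i,w\rangle|\le1\qquad\text{for every }i.\tag{9}$$

**Returning to the true noise.** If $\eta_i\ne\zeta_i$, then (7) and (9) give $\psi(\eta_i-\langle x_i,w\rangle)=0=\psi(\zeta_i-\langle x_i,w\rangle)$. So $w$ also solves (6) with $z=\eta$ and $c=0$. By uniqueness,

$$w=W(\eta,0).$$

Moreover, for $i\in J$ we have $\eta_i=\zeta_i$ and $|\eta_i-\langle x_i,w\rangle|\ge B+2$.

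**Noise and regularization.** Apply Lemma 3(b) with $R=\rho\ge\sqrt\lambda$ to the pairs $(\zeta,0)$ and $(\phi(g_v),0)$, for $v=\pm x$. By (8) and Cauchy–Schwarz, $|I_1|\le\sqrt{2\rho^3}\,\|x\|_{V_J^{-1}}$.

Apply it again, with $R=\rho\ge B\sqrt\lambda$, to the pairs $(\eta,0)$ and $(\eta,-\theta_\star)$. This gives the same bound for $|I_2|$. Therefore

$$|\langle x,\hat\theta-\theta_\star\rangle|\le\sqrt{8\rho^3}\,\|x\|_{V_J^{-1}}.\tag{10}$$

**Comparing the designs.** The events $\{i\in J\}$ are independent, and (3) gives

$$\mathbb P(i\in J)=\frac{e^{-(B+3)/2}}{\cosh(u_i/2)}\ge\frac{2e^{-3/2}}{1+e^B}\ge\frac2{5\kappa}.$$

Hence $\bar V=\mathbb E V_J$ satisfies $\bar V\succeq\frac2{5\kappa}V_E$ and $\bar V\succeq\lambda I$.

The matrix $\bar V^{-1/2}V_J\bar V^{-1/2}$ has mean $I$. Since $\lambda$ is an integer, it is the sum of $\lambda$ copies of $\bar V^{-1}$ and the matrices $\mathbb 1\{i\in J\}\bar V^{-1/2}x_ix_i^\top\bar V^{-1/2}$. These summands are independent, positive semidefinite, and of norm at most $1/\lambda$. They preserve the span of $x_1,\dots,x_n$, and their sum is the identity on its orthogonal complement. Applying Lemma 5 within that span gives

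$$V_J\succeq\tfrac12\bar V\succeq\frac1{5\kappa}V_E,\tag{11}$$

except with probability $ne^{-\lambda/8}\le ne^{-L}$.

By a union bound, (10) and (11) hold together with probability at least $1-5(n+1)e^{-L}$. They imply (2) with $\alpha=\sqrt{40\kappa\rho^3}$. □

### C.2 Proof of the Stability Bound

*Proof of Lemma 3.* Let $\Delta=w-w'$, $e_i=z_i-\langle x_i,w\rangle$ and $e_i'=z_i'-\langle x_i,w'\rangle$. The function $\psi$ is nondecreasing and 1-Lipschitz, so $\psi(e_i)-\psi(e_i')=h_i(e_i-e_i')$ for some $h_i\in[0,1]$. Take $h_i=1$ when $e_i=e_i'$. Subtracting the two instances of (6) gives

$$H\Delta=\lambda(c-c')+\sum_ih_i(z_i-z_i')x_i,\qquad H=\lambda I+\sum_ih_ix_ix_i^\top.$$

Take the inner product with $\Delta$ and apply Cauchy–Schwarz:

$$\|\Delta\|_H^2\le\Big(\lambda\|c-c'\|_2^2+\sum_ih_i(z_i-z_i')^2\Big)^{1/2}\Big(\lambda\|\Delta\|_2^2+\sum_ih_i\langle x_i,\Delta\rangle^2\Big)^{1/2}\le R\|\Delta\|_H.$$

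Thus $\|\Delta\|_H\le R$, and (a) follows from $H\succeq\lambda I$.

For (b), part (a) gives $|e_i-e_i'|\le R+R/\sqrt\lambda\le2R$. If $i\in J$, then $\psi$ has slope one on $[e_i-1,e_i+1]$. By monotonicity, $|\psi(e_i)-\psi(e_i')|\ge\min\{1,|e_i-e_i'|\}$, so $h_i\ge1/(2R)$. Hence $V_J\preceq2RH$, and $\|\Delta\|_{V_J}^2\le2R^3$. □

## D CONCENTRATION INEQUALITIES

**Lemma 4 (Talagrand's inequality; Maurey, 1991, Corollary 1).** *Let $G\in\mathbb R^n$ have independent coordinates with density $e^{-|g|/2}/4$, and let $A$ be a closed set with $\mathbb P(G\in A)\ge1/2$. For $L\ge1$, with probability at least $1-2e^{-L}$ there is a point $g\in A$ with $\|G-g\|_2\le30L$.*

The cited corollary concerns $\xi=G/2$, whose coordinates have density $e^{-|t|}/2$. For measurable $C$ and $L>0$, it states that

$$\mathbb P\big(\xi\notin C+6\sqrt L\,\mathbb B_2+9L\,\mathbb B_1\big)\le e^{-L}/\mathbb P(\xi\in C),$$

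where $\mathbb B_p$ is the unit $\ell_p$ ball. Take $C=A/2$, and use $\mathbb B_1\subset\mathbb B_2$ and $6\sqrt L+9L\le15L$.

**Lemma 5 (Matrix Chernoff inequality; Tropp, 2012, Theorem 1.1).** *Let $X_k$ be finitely many independent positive semidefinite $m\times m$ matrices with $\|X_k\|_{\rm op}\le1/\lambda$ and $\sum_k\mathbb EX_k=I$. Then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_kX_k\Big)\le\tfrac12\Big)\le m(2/e)^{\lambda/2}\le me^{-\lambda/8}.$$
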